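# On entropy lower bounds for survival estimation from current duration data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under stationarity, a survival function $S$ is recovered from the density $f$ of the current durations through $S(x)=f(x)/f(0)$. Chan, Ling and Yam estimate it at rate $n^{1/3}$, or $n^{2/5}$ under more smoothness. We bound what can be gained from any assumption on $S$ that is preserved on passing to the residual lifetime. For every such model, the cumulative minimax risk for the single number $f(0)$ is bounded below in terms of the Hellinger entropy of the model. No smoothness or convexity is required. If $R_n$ is the minimax relative squared error and $d$ is the metric dimension, then $\limsup nR_n\ge d-2$. If the means in the model are bounded away from zero and infinity, then $\limsup nR_n\ge d$, and this is sharp for every even $d$. Consequently, no infinite-dimensional model of this kind admits an estimator of $S$ that is uniformly $\sqrt n$-consistent in supremum norm. With bounded means, every estimator also fails to be uniformly $\sqrt n$-consistent at almost every fixed time. An example shows that conditional survival probabilities are not subject to this obstruction.

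**MSC2020 subject classifications:** Primary 62G20, 62C20; secondary 62N02, 62B10.

**Keywords and phrases:** Backward recurrence time, current duration data, metric entropy, minimax lower bound, residual lifetime.

## 1. Introduction

A survey without follow-up records how long each respondent has been in a given state, but never how long the stay lasts. Let $Y>0$ be the full duration, with survival function $S$ and mean $\mu(S)<\infty$. When incidence is stationary, the recorded current durations $X_1,\dots,X_n$ are modelled as a sample from the decreasing density $f=S/\mu(S)$; see [9]. Thus
$$S(x)=\frac{f(x)}{f(0)},\qquad \mu(S)=\frac1{f(0)}. \tag{1.1}$$

The denominator is the difficult part of (1.1). The Grenander estimator is inconsistent at zero, and consistent replacements were given in [15] and [10]. Chan, Ling and Yam [4] derived the limit distributions of four estimators of $S(x)$ based on (1.1). Three converge at rate $n^{1/3}$, and a smoothed version converges at rate $n^{2/5}$ under stronger conditions.

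In this article, we ask how far this exchange of assumptions for accuracy can go. In particular, does any nonparametric assumption give the rate $\sqrt n$ that is available when $Y$ is observed directly? The fact that (1.1) involves values of a density does not settle the question. On the real line, the densities with Fourier transform supported in a fixed interval form an infinite-dimensional, translation-invariant class, and their values can be estimated at rate $\sqrt n$ [8].

We consider all assumptions that pass from $Y$ to the residual lifetime $Y-y$ given $Y>y$, and we call the resulting models *hereditary*. Bounds on the hazard rate or its derivatives, monotone hazards, exponential mixtures and phase-type laws are examples. Our main result, Theorem 2.1, bounds the metric entropy of a hereditary model by the minimax risks $R_m$ for $f(0)$. When the means are bounded away from zero and infinity and $R_n\to0$, it says that
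$$\text{entropy at scale }\varepsilon_n\ \le\ \frac12\sum_{m\le n}R_m+o(\Lambda_n),\qquad \Lambda_n:=\sum_{m\le n}R_m+\log n,$$
provided that $n\varepsilon_n^2/\Lambda_n\to\infty$. It follows that $\limsup nR_n$ is at least the dimension of the whole model. Hence, in the worst case, every parameter of the model costs at least one unit of relative variance in the estimation of the mean survival time.

Lower bounds for the value of a density are usually proved one class at a time by comparing two hypotheses. For linear functionals on convex classes, this method gives the correct order under general conditions [6, 12], but the modulus of continuity must still be computed for the class at hand. Lower bounds in terms of global entropy, such as those in [16], concern losses for the entire density. In an arbitrary model, entropy says nothing about a single functional, which may even be constant. To our knowledge, neither the bound above nor the resulting restriction to finite dimension has been obtained before.

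The key observation is that an estimator of $f(0)$, applied to the excesses over an order statistic, predicts the spacing just below that order statistic. It therefore compresses the whole sample, read from the largest observation downwards. The link between prediction and compression is due to others. Rissanen [14] used it to bound accumulated prediction errors by the number of parameters. Causal estimation error was related to mutual information in [7] for Gaussian channels and in [2] for Poisson channels. The closest result to ours is that of No and Weissman [11], who identified minimax filtering regret in these channels with a capacity. What we add is the reduction of a fixed-sample boundary problem to a prediction problem. We also control the cost of this reduction with the exact constant, using only heredity and the monotonicity of $f$.

Section 2 states the entropy bound. Section 3 gives its consequences for estimators of $S$, including one for a fixed true distribution as in [4]. Section 4 shows by examples that the bounds are sharp, and Section 5 contains a discussion. All proofs are in the appendices.

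## 2. An entropy lower bound

### 2.1. Hereditary models

A *model* $\mathcal M$ is a nonempty set of right-continuous survival functions with $S(0)=1$ and finite mean. For $S\in\mathcal M$, let $F$ be the distribution function of $f=S/\mu(S)$, and put $\bar F=1-F$. If $S(y)>0$, the residual survival function at $y$ is
$$S^y(x):=S(y+x)/S(y),\qquad x\ge0.$$
The model is *hereditary* if $S^y\in\mathcal M$ whenever $S\in\mathcal M$ and $S(y)>0$. For parametric families, this is the "setting the clock back to zero" property of [13].

Given $X>y$, the excess $X-y$ has density $f(y+\cdot)/\bar F(y)$. This is the current duration density of $S^y$, and its value at zero is
$$r(y):=\frac{f(y)}{\bar F(y)}=\frac1{\mu(S^y)}. \tag{2.1}$$

Estimators may be randomized and may depend on $\mathcal M$. Define
$$R_n:=\inf_{\hat\theta_n}\sup_{S\in\mathcal M}\mathbb E_S\left[\Big(\frac{\hat\theta_n}{f(0)}-1\Big)^2\wedge1\right].$$
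Truncating the loss only strengthens a lower bound.

Let $h^2(S_1,S_2):=\int(\sqrt{f_1}-\sqrt{f_2})^2$. For $\mathcal K\subset\mathcal M$, let $H(\varepsilon,\mathcal K)$ be the logarithm of the largest size of a subset of $\mathcal K$ whose pairwise $h$-distances exceed $\varepsilon$. We call a nonempty set $\mathcal K$ *bounded* if $\mu$ is bounded away from zero and infinity on it. For such a set, put
$$\dim\mathcal K:=\limsup_{\varepsilon\downarrow0}\frac{H(\varepsilon,\mathcal K)}{\log(1/\varepsilon)}.$$
Let $\dim\mathcal M$ be the supremum of $\dim\mathcal K$ over bounded subsets. Since $\|f_1-f_2\|_1\le2h(S_1,S_2)$, a convex model with infinite-dimensional linear span has $\dim\mathcal M=\infty$.

We need one characteristic of the right tail. Let $y_n=y_n(S)$ solve $\bar F(y_n)=1/n$, and define
$$\kappa_n(S):=\log\frac{\mu(S)}{\mu(S^{y_n})}=\log\frac{nf(y_n)}{f(0)},\qquad 
\gamma(\mathcal K):=\limsup_{n\to\infty}\sup_{S\in\mathcal K}\frac{\kappa_n(S)}{\log n}.$$
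As $f$ is decreasing, we always have $\gamma(\mathcal K)\le1$. If $\mathcal M$ is hereditary and bounded, then $\gamma(\mathcal M)=0$.

### 2.2. The main inequality

**Theorem 2.1.** *Let $\mathcal M$ be a hereditary model with $R_n\to0$, and let $\mathcal K\subset\mathcal M$ be bounded. Put $\Lambda_n=\sum_{m\le n}R_m+\log n$. Then $\gamma(\mathcal K)$ is finite and, whenever $n\varepsilon_n^2/\Lambda_n\to\infty$,*
$$H(\varepsilon_n,\mathcal K)\le\frac12\sum_{m=1}^nR_m+\gamma(\mathcal K)\log n+o(\Lambda_n).$$

**Corollary 2.1.** *Let $\mathcal M$ be any hereditary model, and let $\mathcal K\subset\mathcal M$ be bounded.*

*(a) We have*
$$\limsup_{n\to\infty}nR_n\ge\dim\mathcal K-2\gamma(\mathcal K). \tag{2.2}$$
*In particular, $\limsup nR_n\ge\dim\mathcal M-2$. If $\mathcal M$ is bounded, then $\limsup nR_n\ge\dim\mathcal M$.*

*(b) If $H(\varepsilon,\mathcal K)\ge(c+o(1))\{\log(1/\varepsilon)\}^{\alpha+1}$ for some $c,\alpha>0$, then*
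$$\limsup_{n\to\infty}\frac{nR_n}{(\log n)^\alpha}\ge\frac{c(\alpha+1)}{2^\alpha}.$$

*(c) If $\liminf_{\varepsilon\downarrow0}\varepsilon^{1/\beta}H(\varepsilon,\mathcal K)>0$ for some $\beta>0$, then $\limsup n^{2\beta/(2\beta+1)}R_n>0$.*

**Remark 1.** With $\beta=1$ and $\beta=2$, part (c) gives the rates $n^{1/3}$ and $n^{2/5}$ that appear in [4]. For the usual Hölder classes, those bounds also follow from standard two-point arguments. The main new information is in (a) and (b).

## 3. Estimation of the survival function

Let $\hat S_n$ be any estimator with right-continuous paths in $[0,1]$. We say that an error $\Delta_n\ge0$ is *uniformly of order $n^{-1/2}$* on $\mathcal B\subset\mathcal M$ if, for some integer $C\geq 1$,
$$\sup_{S\in\mathcal B}\mathbb P_S(\sqrt n\,\Delta_n>C)\le1/8\qquad\text{for all }n\ge C. \tag{3.1}$$
This is weaker than uniform tightness of $\sqrt n\,\Delta_n$.

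**Theorem 3.1.** *Let $\mathcal M$ be hereditary with $\dim\mathcal M=\infty$. The following statements hold for every sequence $\hat S_n$.*

*(a) The error $\|\hat S_n-S\|_\infty$ is not uniformly of order $n^{-1/2}$ on $\mathcal M$.*

*(b) Suppose that $\mathcal M$ is bounded. For Lebesgue-almost every $x_0>0$, the error $|\hat S_n(x_0)-S(x_0)|$ is not uniformly of order $n^{-1/2}$ on $\mathcal M$.*

*(c) Suppose that $\mathcal M$ is bounded, convex, closed under uniform convergence, and consists of continuous functions. For Lebesgue-almost every $x_0>0$, the set of $S_0\in\mathcal M$ under which*
$$\sqrt n\{\hat S_n(x_0)-S_0(x_0)\}=O_p(1)$$
*is meagre in $(\mathcal M,\|\cdot\|_\infty)$. In particular, its complement is dense.*

Part (c) concerns a fixed time and a fixed distribution, as do the limit theorems in [4]. It applies, for example, to all mixtures of exponential distributions with rates in $[1,2]$.

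**Remark 2.** Suppose that $\mathcal M$ is hereditary and bounded, and let $\mathbb F_n$ be the empirical distribution function. By (B.1) below, $c:=\inf_{\mathcal M}\int_0^1S>0$. The estimator $\mathbb F_n(1)/\max(c,\int_0^1\hat S_n)$ of $f(0)$ shows that
$$R_n\le C\Big\{\sup_{S\in\mathcal M}\mathbb E_S\int_0^1(\hat S_n-S)^2+\frac1n\Big\}.$$
Hence Corollary 2.1(b) and (c) hold, up to constants, for the integrated squared error used in the simulations of [4].

## 4. Sharpness

### 4.1. Periodic perturbations of the exponential distribution

Let $a=(a_j)_{j\ge1}$ be nonnegative with $\sum_j(1+2\pi j)a_j\le\eta<1$. Let $\mathcal T(a)$ consist of the functions
$$S(x)=e^{-x}\frac{1+g(x)}{1+g(0)},\qquad g(x)=\operatorname{Re}\sum_{j\ge1}c_je^{2\pi ijx},\qquad c_j\in\mathbb C,\ |c_j|\le a_j.$$
Since $|g|+|g'|\le\eta$, these are survival functions and the model is bounded. It is hereditary because passing to $S^y$ only rotates the coefficients.

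**Theorem 4.1.** *Let $\delta>0$.*

*(a) For every even $d\ge2$, some $\mathcal T(a)$ has dimension $d$ and satisfies $nR_n\le d+\delta$ for all $n$.*

*(b) For every $\alpha>0$, some $\mathcal T(a)$ satisfies the hypothesis of Corollary 2.1(b) with $c=2/(\alpha+1)$, and*
$$\limsup_{n\to\infty}\frac{nR_n}{(\log n)^\alpha}\le\frac{c(\alpha+1)}{2^\alpha}+\delta.$$

*(c) For every sequence $d_n\to\infty$, some infinite-dimensional $\mathcal T(a)$ admits an estimator with*
$$\sup_{x\ge0}\sup_{S\in\mathcal T(a)}\mathbb E_S\{\hat S_n(x)-S(x)\}^2=o(d_n/n).$$

Thus the factor $1/2$ in Theorem 2.1 cannot be lowered. Nor can $\sqrt n$ in Theorem 3.1(b) be replaced by any sequence that is $o(\sqrt n)$. The exceptional set of times is also needed, because $S(k)=e^{-k}$ for every integer $k\geq 0$ and every $S\in\mathcal T(a)$.

### 4.2. The tail exponent

Let $Y$ be an unknown constant $\sigma>0$, so that $X$ is uniform on $[0,\sigma]$. This model is hereditary. Since $h^2=2(1-\sqrt{\sigma_1/\sigma_2})$ for $\sigma_1\le\sigma_2$, its dimension is $2$. Also $\gamma=1$, and the sample maximum gives $R_n=O(n^{-2})$. Equality therefore holds in (2.2), and the constant $2$ in $\dim\mathcal M-2$ cannot be lowered.

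As a further check, take the Pareto scale family $\bar F(x)=(1+\xi x/\sigma)^{-1/\xi}$ with known $\xi>0$. Here $\mu(S^y)=\sigma\bar F(y)^{-\xi}$, so $\gamma=-\xi$, and the dimension is $1$. The right side of (2.2) equals $1+2\xi$, which is exactly the inverse Fisher information for $\log\sigma=-\log f(0)$.

### 4.3. Conditional survival probabilities

One way to avoid $f(0)$, used in [9] and in Section 2.3 of [4], is to report the distribution of $Y$ given $Y>y_0$. The next example shows that this can remove the obstruction altogether. Let
$$\mathcal L:=\Big\{S(x)=\sum_{j\ge0}c_je^{-2^jx}:\ \sum_{j\ge0}c_j=1,\ 0\le c_j\le2^{-j}c_0\Big\}.$$

**Proposition 4.1.** *The model $\mathcal L$ satisfies all the hypotheses of Theorem 3.1(c). Nevertheless, for all $0<y_0<x_0$, the ratio $S(x_0)/S(y_0)$ can be estimated with mean squared error $O(1/n)$, uniformly on $\mathcal L$.*

## 5. Discussion

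Hereditary assumptions can bring the pointwise rate for $S$ arbitrarily close to $\sqrt n$. Reaching that rate, in the senses of Theorem 3.1, requires a finite-dimensional model. There is a linear counterpart in function theory: Ahern and Clark [1] characterized the backward shift invariant subspaces of the Hardy space on which evaluation at a boundary point is bounded. Theorem 2.1 needs no linear structure.

Heredity cannot be dropped from Theorem 2.1. If $S=1$ on $[0,1)$ and $\mu(S)\le2$, with no other restriction, then $\mathbb F_n(1)$ is an unbiased estimator of $f(0)$ in an infinite-dimensional model. The flatness condition $C_S4$ of [4] with $k\ge2$ is of this nature, since it singles out the origin.

Our lower bounds on $R_n$ hold cumulatively, and hence along a subsequence. We do not claim them for every $n$. We also do not claim that finite dimension is sufficient for $\sqrt n$-consistency.

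## Appendix A: Proofs for Section 2

In Sections A.1 and A.2, $\mathcal M$ is hereditary and $R_n\to0$.

### A.1. Preliminary lemmas

**Lemma A.1.** *Let $0<\delta\le1/10$. There are $c>0$ and positive estimators $\hat\theta_m$ such that, for all large $m$ and all $S\in\mathcal M$, the ratio $u=\hat\theta_m/f(0)$ satisfies*
$$\mathbb P_S(|u-1|>\delta)\le e^{-cm},\qquad \mathbb E_S\{(u-1)^2\wedge1\}\le R_m+2e^{-cm}.$$

*Proof.* For some $k$, there is an estimator based on $k$ observations whose relative error exceeds $\delta/4$ with probability at most $1/4$, uniformly on $\mathcal M$. Let $\bar\theta$ be the median of its values on $\lfloor m/k\rfloor$ disjoint blocks. By Hoeffding's inequality, $|\bar\theta/f(0)-1|\le\delta/4$ outside an event of probability at most $e^{-\lfloor m/k\rfloor/8}\le e^{-cm}$.

Take an estimator with maximal risk at most $R_m+e^{-cm}$ and project it onto $[\bar\theta/(1+\delta/4),\bar\theta/(1-\delta/4)]$. If $\bar\theta\le0$, use the value $1$. Outside the exceptional event, this interval contains $f(0)$ and is contained in $[(1-\delta)f(0),(1+\delta)f(0)]$. Both claims follow. □

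For $0<u\le1$, put $\lambda_S(u):=\log f(\bar F^{-1}(u))$. This function is nondecreasing.

**Lemma A.2.** *For every $\delta>0$ there is $\eta\in(0,1]$ such that $\lambda_S(v)-\lambda_S(u)\le\delta$ for all $S\in\mathcal M$ and $0<u\le v\le\min\{1,(1+\eta)u\}$. In particular, $\lambda_S$ is continuous, and there is $C_0=C_0(\mathcal M)$ such that*
$$0\le\lambda_S(v)-\lambda_S(u)\le C_0\{1+\log(v/u)\},\qquad 0<u\le v\le1. \tag{A.1}$$

*Proof.* The current duration densities of $S$ and $S^y$ both dominate $f(y+\cdot)$, which has integral $1-F(y)$. Hence the total variation distance between their $k$-fold products is at most $kF(y)$.

Choose $k$ and an estimator of $\log f(0)$ whose error is at most $\delta/4$ with probability at least $3/4$, uniformly on $\mathcal M$. If $kF(y)<1/2$, the events on which it has this accuracy for $S$ and for $S^y$ must intersect. By (2.1), $|\log r(y)-\log r(0)|\le\delta/2$.

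Apply this with $S^z$ in place of $S$, where $z=\bar F^{-1}(v)$, and with $y=\bar F^{-1}(u)-z$. The role of $F(y)$ is then played by $1-u/v\le\eta$. Since $\lambda_S(u)=\log r(\bar F^{-1}(u))+\log u$, we get $\lambda_S(v)-\lambda_S(u)\le\delta/2+\eta$ whenever $k\eta<1/2$. This proves the first claim. Iterating it with $\delta=1$ gives (A.1). □

By (A.1),
$$0\le\log n-\kappa_n(S)=\lambda_S(1)-\lambda_S(1/n)\le C_0(1+\log n), \tag{A.2}$$
so $\gamma(\mathcal K)$ is finite. Also,
$$\bar F^{-1}(u)=\int_u^1e^{-\lambda_S(v)}dv\le\mu(S)e^{C_0}u^{-C_0}. \tag{A.3}$$

### A.2. A reference distribution built from the estimator

Fix $0<\delta\le1/10$. Let $N$ be geometric on $\{0,1,\dots\}$ with mean $t=\delta n$. Given $N$, let $Z_1>\dots>Z_N$ be an ordered sample from $f$. Let $\omega$ be an independent source of auxiliary randomness, and write $P_S$ for the law of $(N,Z_1,\dots,Z_N,\omega)$. The geometric sample size is used to obtain the martingale in Step 4 below.

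**Lemma A.3.** *Let $\mathcal K\subset\mathcal M$ be bounded, and put*
$$L_n:=\frac12\sum_{m\le n}R_m+\gamma(\mathcal K)\log n+(3C_0+3)\delta\Lambda_n.$$
*For all large $n$, there is a probability measure $Q$ such that*
$$P_S\Big(N\ge\delta^3n,\ \log\frac{dP_S}{dQ}\le L_n\Big)\ge\frac\delta2\qquad\text{for every }S\in\mathcal K.$$

*Proof.* All $O_p$ and $o_p$ terms below are uniform in $S\in\mathcal K$, with $\delta$ fixed.

*Step 1: representation of the sample.* Let $\Gamma_m=e_1+\dots+e_m$, where the $e_i$ are independent standard exponential variables. Let $T$ be an independent exponential variable with mean $t$. We may take
$$U_m=\Gamma_m/T,\qquad N=\#\{m:U_m<1\},\qquad Z_m=\bar F^{-1}(U_m)\quad(m\le N).$$
Put $Z_{N+1}=0$ and $G_m=Z_m-Z_{m+1}$.

For $2\le m\le N$, let $\tilde\theta_m$ be the estimator $\hat\theta_{m-1}$ of Lemma A.1 applied to a random permutation of
$$Z_1-Z_m,\ \dots,\ Z_{m-1}-Z_m.$$
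It is a function of $G_1,\dots,G_{m-1}$ and $\omega$. Define
$$u_m=\tilde\theta_m/r(Z_m),\qquad v_m=(u_m-1)\mathbf 1\{|u_m-1|\le\delta\},$$
and set $v_m=0$ for $m>N$. Given $N\ge m$ and $Z_m$, the permuted excesses form a current duration sample from $S^{Z_m}\in\mathcal M$. Thus, by (2.1) and Lemma A.1, for large $m$,
$$P_S(m\le N,\ |u_m-1|>\delta)\le e^{-c(m-1)},\qquad \mathbb Ev_m^2\le R_{m-1}+2e^{-c(m-1)}. \tag{A.4}$$

Take $\eta$ from Lemma A.2. Let $\Omega_n$ be the event on which

- $\delta^3n\le N\le n$;
- $|u_m-1|\le\delta$ for $m_0<m\le N$;
- $m/\Gamma_m\ge1-\delta$ and $\Gamma_{m+1}\le(1+\eta)\Gamma_m$ for all $m>m_0$.

The first requirement fails with probability at most $\delta^2+e^{-1/\delta}+o(1)$. By (A.4) and the strong law, we can fix $m_0\ge2$ so that (A.4) holds for $m>m_0$, and $P_S(\Omega_n^c)\le\delta/4$ for all large $n$ and all $S$. We assume from now on that $\delta^3n>m_0+1$.

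*Step 2: the likelihood ratio.* Let $q_*(x)=\{2x(1+|\log x|)^2\}^{-1}$, which is a density on $(0,\infty)$. Under $Q$, let $(N,\omega)$ have the same law as under $P_S$. Given $(N,\omega)$, let the spacings have density
$$q=\prod_{m\le m_0\wedge N}q_*(G_m)\prod_{m_0<m\le N}m\tilde\theta_m\exp(-m\tilde\theta_mG_m).$$
Each factor is a density in $G_m$ given the earlier spacings, so $Q$ is a probability measure. It does not depend on $S$. The map from the $Z_m$ to the $G_m$ has unit Jacobian. Hence $dP_S/dQ=p/q$, where $p=N!\prod_{m\le N}f(Z_m)$.

Define
$$w_m=m\,r(Z_m)G_m,\qquad W_m=\frac{m(U_{m+1}-U_m)}{U_m}=\frac{me_{m+1}}{\Gamma_m},\qquad D_m=m\log\Big(1+\frac{W_m}m\Big).$$
Since $f$ is decreasing, $f(Z_m)G_m\le U_{m+1}-U_m$. Therefore $w_m\le W_m$ for $m\le N$. Using $f(Z_m)=r(Z_m)U_m$ and summation by parts,
$$\log p=\sum_{m\le N}\{\log(m\,r(Z_m))-D_m\}+N\log U_{N+1}.$$
On $\Omega_n$, it follows that
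$$\log\frac pq\le N\log U_{N+1}+\sum_{m\le m_0}\log\{2W_m(1+|\log G_m|)^2\}+\sum_{m_0<m\le N}(u_mw_m-\log u_m-D_m). \tag{A.5}$$

The first term is at most $(N/T)(\Gamma_{N+1}-T)=O_p(1)$. For $m\le m_0$, the bound $f\le1/\mu(S)$ and (A.3) give
$$\mu(S)e_{m+1}/T\le G_m\le Z_1\le\mu(S)e^{C_0}(T/\Gamma_1)^{C_0}.$$
As $\mathcal K$ is bounded, the second term in (A.5) is $O_p(\log\log n)$. On $\Omega_n$, the third term equals $I_1+I_2+I_3-I_4$, where
$$\begin{aligned}
I_1&=\sum\{v_m-\log(1+v_m)\},& I_2&=\sum v_m(W_m-1),\\
I_3&=\sum(W_m-D_m),& I_4&=\sum u_m(W_m-w_m),
\end{aligned}$$
and the sums run over $m_0<m\le N$. On $\Omega_n$, the first two sums may be extended to $m_0<m\le n$, and we do so.

*Step 3: the terms $I_1$ and $I_3$.* For $|v|\le\delta$, we have $v-\log(1+v)\le v^2/\{2(1-\delta)\}$. By Markov's inequality, $\sum v_m^2$ is at most $1+\delta$ times its mean with probability at least $\delta/(1+\delta)\ge0.9\,\delta$. On that event, (A.4) gives
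$$I_1\le\Big(\frac12+2\delta\Big)\sum_{m\le n}R_m+O(1). \tag{A.6}$$
Next, the strong law, partial summation and $\mathbb Ee_1^2=2$ give
$$I_3\le\sum_{m\le n}\frac{W_m^2}{2m}=\sum_{m\le n}\Big(\frac m{\Gamma_m}\Big)^2\frac{e_{m+1}^2}{2m}=\log n+o_p(\log n). \tag{A.7}$$

*Step 4: the term $I_2$.* Let $\mathcal F_m=\sigma(\omega,U_1,\dots,U_m)$. Since $\{m\le N\}=\{U_m<1\}$, the variable $v_m$ is $\mathcal F_m$-measurable. Given $\mathcal F_m$, the variable $T$ has the gamma distribution with shape $m+1$ and rate $U_m+1/t$. Put $\pi_m=1/(tU_m)=(T/t)/\Gamma_m$. From $W_m=me_{m+1}/(TU_m)$, we obtain for $m\ge2$
$$\mathbb E(W_m\mid\mathcal F_m)=1+\pi_m,\qquad \mathbb E(W_m^2\mid\mathcal F_m)=\frac{2m}{m-1}(1+\pi_m)^2\le4(1+\pi_1)^2.$$
Thus $\sum v_m(W_m-1-\pi_m)/(1+\pi_1)$ is a sum of martingale differences, with second moment at most $4\sum\mathbb Ev_m^2=O(\Lambda_n)$. Moreover,
$$\Big|\sum v_m\pi_m\Big|\le\Big(\sum v_m^2\Big)^{1/2}\Big(\sum_{m\ge1}\pi_m^2\Big)^{1/2}.$$
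The last series converges almost surely, and the law of $(\pi_m)$ depends on neither $n$ nor $S$. Hence
$$I_2=O_p(\Lambda_n^{1/2}). \tag{A.8}$$

*Step 5: the term $I_4$.* Put $\lambda(x)=\lambda_S(x/T)$ for $0<x\le T$. Let $B(x)$ be the distance from $x$ to the next point of the Poisson process $(\Gamma_m)$. For $m<N$, we have
$$G_m=\frac1T\int_{\Gamma_m}^{\Gamma_{m+1}}e^{-\lambda(x)}dx,\qquad r(Z_m)=\frac{Te^{\lambda(\Gamma_m)}}{\Gamma_m}.$$
On $\Omega_n$, Lemma A.2 shows that $\lambda(\Gamma_{m+1})-\lambda(\Gamma_m)\le\delta$ for $m_0<m<N$. For these $m$,
$$\begin{aligned}
W_m-w_m&=\frac m{\Gamma_m}\int_{\Gamma_m}^{\Gamma_{m+1}}\{1-e^{\lambda(\Gamma_m)-\lambda(x)}\}dx\\
&\ge(1-\delta)^2\int_{\Gamma_m}^{\Gamma_{m+1}}\{\lambda(x)-\lambda(\Gamma_m)\}dx
=(1-\delta)^2\int_{\Gamma_m}^{\Gamma_{m+1}}B\,d\lambda.
\end{aligned}$$
On $\Omega_n$ we also have $\Gamma_{m_0+1}\le x_*:=2m_0+2$ and $\Gamma_N\ge T/2$. The event $T>2x_*$ has probability tending to one, and on its intersection with $\Omega_n$,
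$$I_4\ge(1-\delta)^3\int_{x_*}^{T/2}B\,d\lambda.$$

The process $B$ is independent of $T$. By the memoryless property, it has mean $1$ and covariance $e^{-|x-x'|}$. Given $T$, the last integral therefore has mean $\Delta:=\lambda(T/2)-\lambda(x_*)$. By (A.1), $d\lambda$ gives mass at most $2C_0$ to each interval of length at most one in $[1,T]$. The conditional variance is therefore $O(\Delta)$. By (A.1) and (A.2),
$$\Delta=\lambda_S(1/2)-\lambda_S(x_*/T)=\log n-\kappa_n(S)+O_p(1).$$
Chebyshev's inequality and (A.2) now give, on $\Omega_n$,
$$I_4\ge\log n-\kappa_n(S)-3C_0\delta\log n-o_p(\log n). \tag{A.9}$$

*Step 6: conclusion.* For large $n$, we have $\kappa_n(S)\le(\gamma(\mathcal K)+\delta)\log n$ on $\mathcal K$. The remainders in (A.5)–(A.9) total at most $\delta\Lambda_n$ with probability tending to one. Hence $\Omega_n$ and $\{\log(p/q)\le L_n\}$ hold together with probability at least $0.9\,\delta-\delta/4-o(1)$, which exceeds $\delta/2$ for large $n$. □

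### A.3. Proofs for Section 2.2

*Proof of Theorem 2.1.* Fix $0<\delta\le1/10$ and let $n$ be large. Suppose that $\mathcal K$ contains $M=\lceil(8/\delta)e^{L_n}\rceil$ functions $S_1,\dots,S_M$ with pairwise distances exceeding $\varepsilon_n$. Let $A_i$ be the event that $S_i$ has strictly the largest likelihood among them. These events are disjoint.

Given $N$, the Hellinger affinity of any two of the sample distributions is at most $e^{-N\varepsilon_n^2/2}$. Since $\log M=O(\Lambda_n)$,
$$P_{S_i}(A_i^c,\ N\ge\delta^3n)\le M\exp(-\delta^3n\varepsilon_n^2/2)\le\delta/4$$
for large $n$. By Lemma A.3, $Q(A_i)\ge e^{-L_n}\delta/4$ for each $i$. Summing over $i$ gives $1\ge2$, a contradiction.

Therefore $H(\varepsilon_n,\mathcal K)\le L_n+\log(8/\delta)$ for all large $n$. As $C_0$ does not depend on $\delta$, the theorem follows. □

*Proof of Corollary 2.1.* (a) We may assume that $V:=\limsup nR_n<\infty$. Then $\Lambda_n=O(\log n)$. With $\varepsilon_n=n^{-1/2}\log n$, Theorem 2.1 gives
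$$H(\varepsilon_n,\mathcal K)\le\{V/2+\gamma(\mathcal K)+o(1)\}\log n.$$
Since $H$ is monotone in $\varepsilon$ and $\log(1/\varepsilon_n)\sim\frac12\log n$, we obtain $\dim\mathcal K\le V+2\gamma(\mathcal K)$.

(b) Let the upper limit be $V<\infty$, and take $\varepsilon_n=n^{-1/2}(\log n)^{\alpha+1}$. Dividing the inequality of Theorem 2.1 by $(\log n)^{\alpha+1}$ gives $c\,2^{-\alpha-1}\le V/\{2(\alpha+1)\}$.

(c) Otherwise $\Lambda_n=o(n^{1/(2\beta+1)})$. With $\varepsilon_n=n^{-\beta/(2\beta+1)}$, Theorem 2.1 gives $H(\varepsilon_n,\mathcal K)=o(\varepsilon_n^{-1/\beta})$, a contradiction. □

## Appendix B: Proofs for Section 3

The first lemma uses the intersection of confidence intervals, as in [5].

**Lemma B.1.** *Let $\psi(S)$ be a real parameter and $C\geq 1$ an integer. Suppose that $\mathbb P_S(\sqrt n|\hat\psi_n-\psi(S)|>C)\le1/4$ for all $S\in\mathcal B$ and $n\ge C$. Then there are estimators $\psi_n^*$ with*
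$$\sup_{S\in\mathcal B}\mathbb E_S\{(\psi_n^*-\psi(S))^2\wedge1\}\le C'/n,$$
*where $C'$ depends only on $C$. They are obtained from the values of the original estimators on subsamples by a measurable rule depending only on $n$ and $C$.*

*Proof.* We may assume that $n\ge C$. For $1\le j\le J:=\lfloor n/C\rfloor$, take the median of the estimates from $j$ disjoint blocks of size $\lfloor n/j\rfloor$. Let $I_j$ be the closed interval with this centre and half-length $C\sqrt{2j/n}$. By Hoeffding's inequality, it misses $\psi(S)$ with probability at most $e^{-j/8}$.

Let $\psi_n^*$ be the midpoint of $\bigcap_{i=j}^JI_i$ for the smallest $j$ for which this intersection is nonempty. If $\psi(S)\in\bigcap_{i=j}^JI_i$ for a given $j$, then $\psi_n^*\in I_j$. Thus
$$\mathbb P_S\big(|\psi_n^*-\psi(S)|>2C\sqrt{2j/n}\big)\le9e^{-j/8},\qquad j\le J.$$
Summing these bounds proves the claim, since $e^{-J/8}=O(1/n)$. □

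If $\mathcal M$ is hereditary and $b_1\le\mu\le b_2$ on $\mathcal M$, then (2.1) gives $1/b_2\le r\le1/b_1$. Hence
$$b_2^{-1}e^{-x/b_1}\le f(x)\le b_1^{-1}e^{-x/b_2},\qquad x\ge0. \tag{B.1}$$

**Lemma B.2.** *Let $\mathcal M$ be hereditary and bounded, and let $\mathcal B\subset\mathcal M$. Suppose that $|\hat S_n(x)-S(x)|$ is uniformly of order $n^{-1/2}$ on $\mathcal B$ for each $x$ in a set of positive outer measure. Then $f(0)$ can be estimated with mean squared error $O(1/n)$, uniformly on $\mathcal B$.*

*Proof.* Let $\mathcal D$ be a countable $L_1$-dense subset of $\mathcal B$. For some integer $C$, the Borel set $E$ of those $x\le C$ at which (3.1) holds on $\mathcal D$ with constant $C$ has positive measure. Lemma B.1 gives jointly measurable estimators $S_n^*(x)\in[0,1]$ with mean squared error at most $C'/n$ for all $x\in E$ and $S\in\mathcal D$.

By (B.1), $c:=\inf_{\mathcal M}\int_ES>0$. Since $f(0)=\int_Ef/\int_ES$, the estimator
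$$\frac{n^{-1}\#\{i:X_i\in E\}}{\max(c,\int_ES_n^*)}$$
has mean squared error $O(1/n)$ uniformly on $\mathcal D$. It is bounded, so for each $n$ its mean squared error is an $L_1$-continuous function of $S$. The bound therefore extends to $\mathcal B$. □

*Proof of Theorem 3.1.* In each part, we show that failure of the conclusion implies $R_n=O(1/n)$. This contradicts Corollary 2.1(a).

(a) Suppose that (3.1) holds for the supremum norm. Fix $k\ge64C^2$ and put $\beta=1/(2k)$. The total variation argument in Lemma A.2 gives $\|S^y-S\|_\infty\le1/4$ whenever $F(y)\le\beta$.

Let $z=\inf\{x:S(x)\le1/2\}$. Then $S(y+z)\le\frac34S(y)$ for $y\le F^{-1}(\beta)$. Consequently,
$$\beta\mu(S)=\int_0^{F^{-1}(\beta)}S\le4z,\qquad F(z)\ge\frac z{2\mu(S)}\ge\frac\beta8.$$
Put $\hat z=\inf\{x:\hat S_n(x)\le3/8\}$ and $\hat\theta_n=\mathbb F_n(\hat z)/\int_0^{\hat z}\hat S_n$. Set $\hat\theta_n=1$ if this is not a positive real number.

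If $\|\hat S_n-S\|_\infty\le C/\sqrt n\le1/8$, then $z\le\hat z<\infty$ and $S\ge1/4$ on $[0,\hat z)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\mathbb F_n-F\|_\infty\le2/\sqrt n$ with probability at least $7/8$. Thus, with probability at least $3/4$,
$$\frac{\hat\theta_n}{f(0)}=\frac{\mathbb F_n(\hat z)}{F(\hat z)}\cdot\frac{\int_0^{\hat z}S}{\int_0^{\hat z}\hat S_n}=1+O(n^{-1/2}),$$
uniformly on $\mathcal M$. Apply Lemma B.1 to $\log\hat\theta_n$, and use $(e^x-1)^2\wedge1\le4(x^2\wedge1)$. This gives $R_n=O(1/n)$.

(b) Apply Lemma B.2 with $\mathcal B=\mathcal M$.

(c) The space $(\mathcal M,\|\cdot\|_\infty)$ is complete and separable. By (B.1), convergence in it implies $L_1$-convergence of the densities. Hence the sets
$$\mathcal E(x,C)=\{S\in\mathcal M:\ \mathbb P_S(\sqrt n|\hat S_n(x)-S(x)|>C)\le1/8\text{ for all }n\ge C\}$$
are closed. Their union over integers $C$ contains every $S$ under which the normalized error at $x$ is $O_p(1)$. If that union is not meagre, some $\mathcal E(x,C)$ contains a ball from a fixed countable base.

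Suppose that this happens for a set of $x$ of positive outer measure. Then a single ball $\mathcal B$, with centre $S_1$ say, serves for a set of $x$ of positive outer measure. By Lemma B.2, $f(0)$ can be estimated with mean squared error $O(1/n)$ on $\mathcal B$.

For $S\in\mathcal M$ and $0<s<1$, the density $\tilde f=(1-s)f_1+sf$ corresponds to the survival function $(1-w)S_1+wS$, where $w=sf(0)/\tilde f(0)\le sb_2/b_1$. For a small fixed $s$, this function lies in $\mathcal B$ for every $S\in\mathcal M$. A sample from $f$ becomes a sample from $\tilde f$ if each observation is replaced, independently with probability $1-s$, by a draw from $f_1$. Since $f(0)=\{\tilde f(0)-(1-s)f_1(0)\}/s$, we obtain $R_n=O(1/n)$. The density of the complement follows from Baire's theorem. □

## Appendix C: Proofs for Section 4

*Proof of Theorem 4.1.* In $\mathcal T(a)$ we have $f(x)=e^{-x}(1+g(x))/\zeta$, where $\zeta=\int_0^\infty e^{-x}(1+g(x))dx\in[1-\eta,1+\eta]$. The function $e^xf(x)$ is periodic and is bounded away from zero and infinity. Its Fourier coefficients at the nonnegative frequencies are $1/\zeta$ and $c_j/(2\zeta)$. By Parseval's identity, $h$ is equivalent to the $\ell_2$-distance between the sequences $(c_j)$.

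Let $\phi_1,\dots,\phi_{2J+1}$ be an orthonormal basis, in $L_2(e^{-x}dx)$ on $(0,\infty)$, of the real trigonometric polynomials of period one and degree at most $J$. Put $K(x)=\sum_i\phi_i(0)\phi_i(x)$. Then $\int K\phi\,e^{-x}dx=\phi(0)$ for every such polynomial $\phi$. Integration by parts gives $\phi_i(0)^2=1-2\langle\phi_i',\phi_i\rangle$. Differentiation has trace zero on this space, so
$$\int_0^\infty K^2e^{-x}dx=\sum_i\phi_i(0)^2=2J+1.$$

Estimate $f(0)$ by $n^{-1}\sum_iK(X_i)$. Put $\rho=\{(1+\eta)/(1-\eta)\}^2$ and $t_J=\sum_{j>J}a_j$. Then $\mathbb E_SK(X)^2\le\rho(2J+1)f(0)^2$. Only frequencies above $J$ contribute to the bias. By the Cauchy–Schwarz inequality, the relative bias is at most $(\sqrt{2J+1}+1)t_J/(1-\eta)$ in absolute value. Hence
$$R_n\le\rho(2J+1)(n^{-1}+4t_J^2),\qquad\text{and}\qquad nR_n\le\rho(2J+1)-1\ \text{ if }t_J=0. \tag{C.1}$$

(a) Take $a_j>0$ exactly for $j\le J=d/2$. The dimension is $d$, and (C.1) gives the claim when $\eta$ is small.

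(b) Take $a_j=a_0\exp(-j^{1/\alpha})$, with $a_0>0$ small enough for the given $\eta$. Put $L=\log(1/\varepsilon)$. Packing each disc $|c_j|\le a_j$, $j\le L^\alpha$, at a constant multiple of $\varepsilon$ gives
$$H(\varepsilon,\mathcal T(a))\ge2\sum_{j\le L^\alpha}(L-j^{1/\alpha})-O(L^\alpha)=\Big\{\frac2{\alpha+1}+o(1)\Big\}L^{\alpha+1}.$$
With $J=\lceil\{(\frac12+\eta)\log n\}^\alpha\rceil$, we have $t_J=o(n^{-1/2})$. By (C.1),
$$\limsup_{n\to\infty} nR_n/(\log n)^\alpha\le2\rho(\tfrac12+\eta)^\alpha.$$
The right side tends to $2^{1-\alpha}$ as $\eta\downarrow0$.

(c) Choose integers $J_n\to\infty$ with $J_n=o(d_n)$. For each $j$, only finitely many $n$ have $J_n<j$. Choose admissible $a_j>0$ with $a_j\le2^{-j}n^{-1/2}$ for all those $n$. The model is then infinite-dimensional, and $t_{J_n}\le n^{-1/2}$.

With $J=J_n$, put $\hat f(x)=n^{-1}\sum_i\mathbf 1\{X_i>x\}K(X_i-x)$. The bias and second moment of a summand equal $\bar F(x)$ times those of $K(X)$ under $S^x$. Hence $\hat f(x)$ has mean squared error $O(J_n/n)$, uniformly in $x$ and $S$. The same order holds for $\hat f(x)/\max\{\hat f(0),\rho^{-1/2}\}$, truncated to $[0,1]$, as an estimator of $S(x)$, because $f(0)\ge\rho^{-1/2}$. □

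*Proof of Proposition 4.1.* Passing to $S^y$ does not increase any ratio $c_j/c_0$, so $\mathcal L$ is hereditary. Since $c_0\ge1/2$, we have $1/2\le\mu\le1$ and $e^{-x}/2\le f(x)\le2e^{-x}$. The model is convex, is compact in the supremum norm, consists of continuous functions, and has infinite-dimensional span.

Put $\nu_j=2^j-1/2$. By the classical Müntz distance formula [3, Section 4.2], the distance in $L_2(0,\infty)$ from $e^{-\nu_ju}$ to the closed span of the other $e^{-\nu_iu}$ is
$$(2\nu_j)^{-1/2}\prod_{i\ne j}\Big|\frac{\nu_i-\nu_j}{\nu_i+\nu_j}\Big|.$$
The product is bounded away from zero uniformly in $j$, because $\nu_{j+1}\ge2\nu_j$. So there are functions $\chi_j$ with $\int\chi_j(u)e^{-\nu_iu}du=\mathbf 1\{i=j\}$ and $\|\chi_j\|_2\le C2^{j/2}$.

For $x>0$, define
$$K_x(u)=e^{u/2}\sum_{j\ge0}e^{-2^jx}\chi_j(u).$$
The series converges in $L_2(0,\infty)$, so $\sup_{\mathcal L}\mathbb E_SK_x(X)^2<\infty$. By construction, $\mathbb E_SK_x(X)=f(x)$. Thus $f(x_0)$ and $f(y_0)$ have unbiased estimators with variance $O(1/n)$, uniformly on $\mathcal L$. Their ratio, with the denominator truncated below at $e^{-y_0}/2$, has the required accuracy. □
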